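\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}

\title{Double Normals and the Limits of Anisotropic Diffusion Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

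\begin{document}
\maketitle

\begin{abstract}
Anisotropic diffusion maps estimate spectral data of a latent Langevin diffusion from $N$ nonlinear observations of one trajectory. When there are more observed than latent coordinates, the Mahalanobis distance in their kernel involves a pseudo-inverse, and it vanishes on the double normals of the observed manifold. We determine what this costs for the untruncated, row-normalized algorithm with exact covariances. For a generic embedding of a closed latent manifold, the best rate for a sufficiently long initial segment of the spectrum, over all deterministic vanishing bandwidths, is $1/\log N$ in dimension two and $N^{-1/4}$ in dimension three. For bandwidths that are not too small, we compute the leading bias in dimension two, prove inconsistency in dimension one, and obtain lower bounds on the eigenpair error without genericity. In Euclidean space, we give a cubic observation of an Ornstein--Uhlenbeck process for which, in every dimension and at all vanishing bandwidths above the connectivity scale, the eigenvectors fail to recover the latent coordinates.
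\end{abstract}

\section{Introduction}

Many methods for high-dimensional time series first look for a few coordinates with simple dynamics, and then filter or forecast in those coordinates. \citet{BCS} build a dynamic factor model in this way, extending the filter of \citet{STS}. Their factors and mean-reversion rates are eigenvectors and eigenvalues produced by the \emph{anisotropic diffusion maps} (ADM) of \citet{SC}. This paper asks how accurate that spectral step can be.

The model consists of a $d$-dimensional latent state and an observation in $\R^n$,
\begin{equation}
\d\theta_t=-\nabla U(\theta_t)\,\d t+\sqrt2\,\d W_t,\qquad Z_t=H(\theta_t).
\end{equation}
Let $J$ be the Jacobian of $H$. The instantaneous covariation of $Z$ is $\mathbf C=2JJ^\top$. From samples $z_i=H(\theta_i)$, ADM forms
\begin{equation}\label{eq:ADM}
\mathbf W_{ij}=\exp\Big(-\frac{(z_i-z_j)^\top(\mathbf C_i^{+}+\mathbf C_j^{+})(z_i-z_j)}{4\eps}\Big),\qquad
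\mathbf P_{ij}=\frac{\mathbf W_{ij}}{\sum_l\mathbf W_{il}},
\end{equation}
and converts an eigenvalue $\kappa$ of $\mathbf P$ into the rate $-\eps^{-1}\log\kappa$. When $n>d$, which is the case of interest for factor models, $\mathbf C$ is singular. Its inverse is then read as the pseudo-inverse $\mathbf C^+$, as in \citet[Equation (9)]{STS}. The numerator in the exponent equals $D(\theta_i,\theta_j)$, where
\begin{equation}\label{eq:D}
D(x,y)=\tfrac12\big|J(x)^+(H(y)-H(x))\big|^2+\tfrac12\big|J(y)^+(H(y)-H(x))\big|^2 .
\end{equation}

\citet[Theorem 4.3]{BCS} prove a pointwise concentration bound for the graph Laplacian built from the \emph{latent} distances, which gives an error polynomial in $N$. The link with $\mathbf P$ is the expansion $D(x,y)=|x-y|^2+O(|x-y|^4)$. The natural strengthening of their theorem, and the one that the factor model needs, is a polynomial rate for the eigenpairs of $\mathbf P$ itself. We show that even consistency fails under their assumptions. On closed latent manifolds of dimension two and three we then find the exact generic rates.

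\subsection{Double Normals and Capacity}

For $x\ne y$, the quantity $D(x,y)$ vanishes exactly when the chord from $H(x)$ to $H(y)$ is normal to the observed manifold at both ends. Such a chord is a \emph{double normal}. Every closed submanifold has one, namely a longest chord.

The following heuristic explains our rates. View the graph as an electrical network. A double normal joins two distant balls of radius $\sqrt\eps$ by a conductance of order $\eps^{(d-2)/2}$. Current that uses this short circuit must first converge onto one of the balls. The conductance of that stage is the capacity of the ball, of order
\begin{equation}\label{eq:tau}
\tau=\begin{cases}1,&d=1,\\ 1/\log(1/\eps),&d=2,\\ \eps^{(d-2)/2},&d\ge3.\end{cases}
\end{equation}
Eigenvalues should therefore move by about $\tau$. This exceeds the usual bias $\eps$ precisely when $d\le3$.

\subsection{Main Results}

We call $N\eps^{d/2}\asymp\log(1/\eps)$ the connectivity scale. All bandwidths are deterministic and tend to zero.

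\begin{enumerate}
\item \emph{Every embedding.} Let $d\le3$. For every embedding of a closed manifold, the error in sufficiently many leading eigenpairs is at least $c\tau$, provided that $\eps$ is above the connectivity scale and $N\eps^{d/2}\tau\to\infty$. This holds even if an oracle selects and normalizes the eigenvectors. A version holds in $\R^d$ when a double normal exists (Theorem \ref{thm:every}).
\item \emph{A counterexample in every dimension.} Let $\theta$ be the standard Ornstein--Uhlenbeck process in $\R^d$. Take covariates $X=\theta$ and responses $Y=(|\theta|^2-3)\theta$. Above the connectivity scale, no choice of eigenvectors of $\mathbf P$ converges to the coordinates of $\theta$, even up to rotation (Theorem \ref{thm:cubic}).
\item \emph{Sharp generic rates.} For an open dense set of embeddings of a closed manifold, the best rate for sufficiently many leading eigenvalues, over all bandwidths, is $1/\log N$ when $d=2$ and $N^{-1/4}$ when $d=3$ (Theorem \ref{thm:rates}). Above the connectivity scale, some eigenvalue is inconsistent when $d=1$, and the effect is $O(\eps)$ when $d\ge4$. For $d=2$ we also identify the leading term (Theorem \ref{thm:bias}).
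\end{enumerate}

For instance, observe Brownian motion on the unit sphere $S^2$ through an invertible linear map with distinct singular values. If $N\eps/\log(1/\eps)\to\infty$, the estimate of the first eigenvalue $\lambda_1=2$ is
\[
\hat\lambda_1=2+\frac{6+o_P(1)}{\log(1/\eps)} .
\]

These results concern the algorithm \eqref{eq:ADM}, supplied with the exact matrices $\mathbf C_i$ and run at a fixed sampling interval. They are not minimax bounds: deleting long edges removes the loss (Remark \ref{rem:fix}).

Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:prelim} states the assumptions. Section \ref{sec:tools} develops the estimates along a trajectory. Sections \ref{sec:every} and \ref{sec:generic} treat arbitrary and generic embeddings, and Section \ref{sec:concl} lists what remains open. Two computations are placed in the appendices.

\section{Related Literature}\label{sec:lit}

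The distance \eqref{eq:D} and its expansion near the diagonal are due to \citet{SC}. Its pseudo-inverse form is applied to all pairs of samples in \citet{STS}, where the latent space is a compact manifold, and in \citet[Appendix B.2]{LOCA}.

The closest earlier work is \citet[Section 3.1]{MSWW}. They analyze the distance for nearby points and observe that it can vanish for distant ones, with the sphere as an example. They note that this destroys the topology, and advise evaluating it only for nearby points. The observation and the remedy are theirs. Our contribution is the effect on the spectrum. To our knowledge this has not been quantified before, and topology does not predict it: an isolated double normal changes the limit in dimension one, only the rate in dimensions two and three, and neither in higher dimensions.

Existing convergence theory excludes the phenomenon by assumption. The local kernels of \citet{BS} decay away from the diagonal. \citet{Xu} proves pointwise convergence for symmetric divergences that vanish only on the diagonal. For distance-based kernels and independent samples, polynomial spectral rates are given by \citet{GGHS} and \citet{CG}, and \citet{GLV} reach $N^{-2/(d+4)}$ up to logarithms. Both rates in Theorem \ref{thm:rates} are slower than this.

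We borrow several ideas. The role of capacity for small holes and handles goes back to \citet{RT}, \citet{Ozawa} and \citet{CF}, and our two-dimensional formula is modeled on Ozawa's. Comparing graph and continuum energies by interpolation follows \citet{BIK} and \citet{GGHS}. Measuring the sampling error in a dual energy norm follows \citet{GLV}. Identity \eqref{eq:IMS} is the discrete IMS localization formula. Double normals of generic immersions were studied through Morse theory by \citet{TW}. Like \citet{BCS}, we use the Bernstein inequality of \citet{Paulin} to handle dependent samples.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N\to\infty$ and $\eps=\eps_N\to0$ is deterministic. ``With high probability'' means with probability tending to one. Constants $c,C>0$ may depend on the model and on fixed test functions, but not on $N$ or on the bandwidth sequence. The same is true of the tail bounds behind each $O_P$, which come from Markov's inequality. We identify a function with its vector of values at the samples. Table \ref{tab:notation} collects the recurring symbols.

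\begin{table}[h]
\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$|x-y|$&Distance in the latent space $\M$\\
$p,\ \mu,\ \rho$&$p=e^{-U}$, $\ \mu=p\,\d x$, $\ \rho=p^2$\\
$h$&Kernel width $\sqrt\eps$\\
$s$&Sparsity $N^{-1}(4\pi\eps)^{-d/2}$\\
$\tau$&Capacity scale \eqref{eq:tau}\\
$\omega$&Background error $s+\eps+\eps^{d/2}$\\
$|u|_N$&Empirical norm $(N^{-1}\sum_iu_i^2)^{1/2}$\\
\hline
\end{tabular}
\caption{Recurring symbols.}\label{tab:notation}
\end{table}

\subsection{Latent Dynamics and Observation Map}

\begin{assumption}[Latent Diffusion]\label{ass:dyn}
The space $\M$ is $\R^d$ or a closed connected Riemannian manifold of dimension $d$. The function $p=e^{-U}$ is a smooth probability density, and $\mu$ satisfies a Poincar\'e inequality. The samples $\theta_1,\dots,\theta_N$ are taken at a fixed spacing $\Delta t>0$ from the stationary diffusion with generator $\mathscr L=\Delta-\nabla U\cdot\nabla$.
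\end{assumption}

\begin{assumption}[Observation Map]\label{ass:obs}
The map $H:\M\to\R^n$ is a smooth embedding. If $\M=\R^d$, there are $R,c>0$ such that $D(x,y)\ge c\min(1,|x-y|^2)$ whenever $\max(|x|,|y|)\ge R$.
\end{assumption}

These two assumptions are always in force. If $\M=\R^d$, let $\Omega_t$ be the closed ball of radius $R+t$ about the origin. If $\M$ is closed, let $\Omega_t=\M$ for all $t$.

By Taylor's formula, $D(x,y)-|x-y|^2$ vanishes to third order on the diagonal. Its cubic term changes sign when $x$ and $y$ are exchanged, so it is zero by symmetry. Thus $D=|x-y|^2+O(|x-y|^4)$ locally uniformly. We fix $r_0\in(0,1)$, smaller than the injectivity radius, such that $D\ge c|x-y|^2$ for $|x-y|\le r_0$.

\begin{definition}
The set of \emph{double normals} is $\Sigma=\{(a,b):a\ne b,\ D(a,b)=0\}$. The points $a$ that occur in such pairs are the \emph{feet}.
\end{definition}

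The set $\Sigma$ is a compact subset of $\{(x,y)\in\Omega_0^2:|x-y|>r_0\}$. Since $J^+=(J^\top J)^{-1}J^\top$, the function $D$ is comparable on compact sets to the squared gradient of $(x,y)\mapsto|H(x)-H(y)|^2$. Hence $\Sigma$ consists of the off-diagonal critical points of the latter function. If $\M$ is closed, a maximizer shows that $\Sigma\neq\emptyset$.

The next assumption is used only in Section \ref{sec:generic}.

\begin{assumption}[Nondegeneracy]\label{ass:gen}
The manifold $\M$ is closed, and every off-diagonal critical point of $|H(x)-H(y)|^2$ is nondegenerate.
\end{assumption}

\begin{remark}
Assumption \ref{ass:gen} holds on an open dense set of smooth embeddings. The equations $J(x)^\top(H(x)-H(y))=0$ and $J(y)^\top(H(x)-H(y))=0$ define a submanifold of codimension $2d$ among pairs of $1$-jets with distinct values, and nondegeneracy means transversality to it. Density follows from the multijet transversality theorem \citep[Chapter II, Section 4]{GG}. Openness follows from compactness, because double normals stay away from the diagonal under $C^2$-small perturbations.
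\end{remark}

\begin{example}[Cubic Responses]\label{ex:cubic}
Let $\mu$ be the standard Gaussian measure on $\R^d$ and let $H(x)=(x,(|x|^2-3)x)$. This model satisfies all three assumptions of \citet{BCS}. The second block of $H$ has Jacobian $S(x)=(|x|^2-3)I+2xx^\top$. If $\bar S$ is the average of $S$ on the segment from $x$ to $y$, then
\[
J(y)^+(H(y)-H(x))=(I+S(y)^2)^{-1}(I+S(y)\bar S)(y-x).
\]
The average of $|\cdot|^2$ on that segment is at least $|y|^2/4$. So for $|y|\ge\max(|x|,5)$, the eigenvalues of $S(y)$ and $\bar S$ lie in $[|y|^2/8,3|y|^2]$. This gives Assumption \ref{ass:obs} with $R=5$.

As $H$ is odd, $(a,-a)\in\Sigma$ whenever $a\neq0$ and $J(a)^\top H(a)=0$. This equation reads $1+3(|a|^2-1)(|a|^2-3)=0$. Hence every antipodal pair on the sphere $|a|^2=2+\sqrt{2/3}$ is a double normal.
\end{example}

\begin{example}[Ellipsoid]\label{ex:ellipsoid}
Let $\M=S^2$, let $U$ be constant, and let $H(x)=(l_1x_1,l_2x_2,l_3x_3)$ with distinct $l_i>0$. The ends of a double normal have parallel tangent planes, so they are antipodal, and the chord is then a principal axis. In tangent coordinates $\xi,\xi'$ at the ends of the $i$th axis, the quadratic part of $|H(x)-H(y)|^2$ is
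\[
\sum_{j\ne i}\big[(l_j^2-l_i^2)(\xi_j-\xi_j')^2-l_i^2(\xi_j+\xi_j')^2\big].
\]
Thus Assumption \ref{ass:gen} holds.
\end{example}

\subsection{The Graph and Its Quadratic Forms}

Let $K=(4\pi\eps)^{-d/2}e^{-D/4\eps}$ and $K_{ij}=K(\theta_i,\theta_j)$. For $f,g\in\R^N$, set
\begin{equation}
\langle f,g\rangle=\frac1{N^2}\sum_{i,j}K_{ij}f_ig_i,\qquad
\En(f,g)=\frac1{2\eps N^2}\sum_{i,j}K_{ij}(f_i-f_j)(g_i-g_j).
\end{equation}
Write $\En(f)=\En(f,f)$ and $\|f\|^2=\langle f,f\rangle$. This is the degree-weighted norm in which $\mathbf P$ is self-adjoint. The equation $\mathbf P\psi=\kappa\psi$ is equivalent to
\begin{equation}\label{eq:eig}
\En(\psi,f)=\nu\langle\psi,f\rangle\quad\text{for all }f,\qquad \nu=(1-\kappa)/\eps .
\end{equation}
The reported rate is $\hat\lambda=-\eps^{-1}\log\kappa$, with $\hat\lambda=\infty$ if $\kappa\le0$. We always have $\hat\lambda\ge\nu$, and $\hat\lambda=\nu+O(\eps)$ when $\nu$ is bounded.

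Split $K=K^0+K^1$ into a near part, on $|x-y|\le r_0$, and a far part. The forms split accordingly into $\En^0,\En^1$ and $\langle\cdot,\cdot\rangle_0,\langle\cdot,\cdot\rangle_1$. By Assumption \ref{ass:obs},
\begin{equation}\label{eq:tail}
K^1(x,y)\le e^{-c/\eps}\quad\text{unless }x,y\in\Omega_0 .
\end{equation}
We also put $[u]^2=\En^0(u)+|u|_N^2$.

Errors will be measured against
\[
\A=\Delta-2\nabla U\cdot\nabla,
\]
which is symmetric in $L^2(\rho)$.

\begin{remark}
A row-normalized local kernel converges to $\A$ rather than to $\mathscr L$ \citep{CL}. We use $\A$ so that this known discrepancy is not counted as error. The two operators coincide in Example \ref{ex:ellipsoid}. In Example \ref{ex:cubic}, the coordinates $x_k$ are the leading nonconstant eigenfunctions of both, with $\A x_k=-2x_k$.
\end{remark}

\section{Averages Along a Trajectory and the Cost of a Short Circuit}\label{sec:tools}

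\subsection{Convergence of Averages}

For a bounded function $F$ supported in $\Omega_8^2$, let
\[
\mathcal S(F)=\frac1{N^2}\sum_{i\ne j}F(\theta_i,\theta_j),\qquad
F_1(x)=\int\big(|F(x,y)|+|F(y,x)|\big)\mu(\d y).
\]
The following lemma is proved in Appendix \ref{app:moment}.

\begin{lemma}\label{lem:moment}
With $L^2$ norms taken with respect to $\mu$ and $\mu\otimes\mu$, and for each $i$,
\begin{align}
\E\Big(\mathcal S(F)-\iint F\,\d\mu\,\d\mu\Big)^2&\le C\big(N^{-1}\|F_1\|_{L^2}^2+N^{-2}\|F\|_{L^2}^2\big),\label{eq:U}\\
\E\Big(\frac1N\sum_{j\ne i}F(\theta_i,\theta_j)-\int F(\theta_i,y)\mu(\d y)\Big)^2&\le CN^{-1}\|F\|_{L^2}^2 .\label{eq:row}
\end{align}
Moreover, $\E\,\mathcal S(|F|)\le C\iint|F|\,\d\mu\,\d\mu$.
\end{lemma}

Let $\Gamma(x,y)$ stand for any function $Ch^{-d}e^{-c|x-y|^2/\eps}\mathbf 1_{|x-y|\le r_0}$. Let $f$ be Lipschitz with compact support. Integration along geodesics and invariance of the Liouville measure give
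\begin{equation}\label{eq:grad}
\iint\Gamma(x,y)|f(x)-f(y)|^q\,\d x\,\d y\le Ch^q\int|\nabla f|^q,\qquad q=1,2.
\end{equation}
Suppose that $|F(x,y)|\le\Gamma(x,y)\big(|f(x)-f(y)|/h+|f(x)|\big)$. Cauchy--Schwarz and \eqref{eq:grad} bound $\|F_1\|^2_{L^2}$ and $h^d\|F\|^2_{L^2}$ by $C\|f\|^2_{H^1}$. Hence
\begin{equation}\label{eq:UH1}
\E\Big(\mathcal S(F)-\iint F\,\d\mu\,\d\mu\Big)^2\le C\,\frac{1+s}{N}\,\|f\|_{H^1}^2 .
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $f,g,\chi$ be smooth, with $g$ and $\chi$ supported in $\Omega_6$. Put $\omega_0=\eps+N^{-1/2}+s(h^{d/2}+N^{-1/2})$. Then
\begin{gather*}
\En^0(f,g)=\int\nabla f\cdot\nabla g\,\rho+O_P(\omega_0),\qquad
\langle f,g\rangle_0=\int fg\,\rho+s\int fg\,\d\mu+O_P(\omega_0),\\
\frac1{2\eps N^2}\sum_{i,j}K^0_{ij}(\chi_i-\chi_j)^2f_if_j=\int|\nabla\chi|^2f^2\rho+O_P(\omega_0).
\end{gather*}
Moreover, $\omega_0\le C\omega$ and $\omega_0=\eps+o(s+\tau)$.
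\end{lemma}

\begin{proof}
Since $D$ has no cubic term, Laplace's method in normal coordinates gives, for smooth $G$ and uniformly in $x\in\Omega_7$,
\begin{equation}\label{eq:laplace}
\int K^0(x,y)G(x,y)\,\d y=G(x,x)+\eps\big(\Delta_yG(x,x)+b_0(x)G(x,x)\big)+O(\eps^2),
\end{equation}
where $b_0$ is bounded and does not depend on $G$. The off-diagonal part of each of the three sums is $\mathcal S(F)$ with $|F|\le\Gamma$. By \eqref{eq:laplace}, $\iint F\,\d\mu\,\d\mu$ equals the stated $\rho$-integral up to $O(\eps)$. By \eqref{eq:U}, the fluctuation is $O_P(N^{-1/2}+sh^{d/2})$.

Only the second sum has a diagonal part. It equals $sN^{-1}\sum_if_ig_i$, which is $s\int fg\,\d\mu+O_P(sN^{-1/2})$ by the spectral gap. The last claim follows from $N^{-1/2}=C(sh^d)^{1/2}$ and $h^d=o(\tau)$.
\end{proof}

\subsection{Interpolation and Capacity}

Let $\{x_\alpha\}$ be a maximal $h$-separated subset of $\M$. The balls $B_\alpha=B(x_\alpha,h)$ cover $\M$ with bounded overlap. Let $\mathcal G$ be the event that each ball meeting $\Omega_8$ contains between $\frac12N\mu(B_\alpha)$ and $\frac32N\mu(B_\alpha)$ samples.

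For a stationary reversible chain with spectral gap $\gamma$, and for $0\le f\le1$, the inequality of \citet{Paulin} states that
\begin{equation}\label{eq:paulin}
\mathbb P\Big(\Big|\sum_{i}f(\theta_i)-N\!\int\! f\,\d\mu\Big|\ge t\Big)\le2\exp\Big(-\frac{\gamma t^2}{4N\operatorname{Var}_\mu f+10t}\Big).
\end{equation}
Thus $\mathbb P(\mathcal G^c)\le Ch^{-d}e^{-c/s}$. We fix $c_*>0$ so small that $\mathcal G$ holds with high probability whenever
\begin{equation}\label{eq:conn}
s\log(1/\eps)\le c_* .
\end{equation}
This is what we mean by a bandwidth \emph{above the connectivity scale}. On $\mathcal G$, summing over the balls gives
\begin{equation}\label{eq:deg}
c\le\frac1N\sum_jK^0(x,\theta_j),\qquad\frac1N\sum_j\Gamma(x,\theta_j)\le C\qquad(x\in\Omega_7).
\end{equation}

Normalize the functions $\big(h/2-|x-x_\alpha|+\min_\beta|x-x_\beta|\big)_+$ to obtain a partition of unity $\{\pi_\alpha\}$. Each $\pi_\alpha$ is $C/h$-Lipschitz, is supported in $B(x_\alpha,2h)$, and equals $1$ on $B(x_\alpha,h/4)$. Let $\mathcal X$ be the span of the $\pi_\alpha$ with $x_\alpha\in\Omega_7$. On $\mathcal G$, every $f=\sum f_\alpha\pi_\alpha\in\mathcal X$ satisfies
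\begin{equation}\label{eq:X}
|f|_N^2\le Ch^d\sum_\alpha f_\alpha^2\asymp\|f\|_{L^2}^2 .
\end{equation}
For $u\in\R^N$, let $\bar u_\alpha$ be the mean of $u$ over the samples in $B_\alpha$, and put $Tu=\sum_\alpha\bar u_\alpha\pi_\alpha$. For a point $a$, choose one ball $B(a)$ of the cover that contains it, and write $\bar u(a)$ for the mean over that ball.

\begin{lemma}\label{lem:interp}
On $\mathcal G$, every $u$ supported on the samples in $\Omega_6$ satisfies
\[
\|Tu\|_{L^2}\le C|u|_N,\qquad\|\nabla Tu\|_{L^2}^2+\eps^{-1}|u-Tu|_N^2\le C\En^0(u),\qquad\tau\max_\alpha\bar u_\alpha^2\le C[u]^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from Jensen's inequality. We have $K^0\ge ch^{-d}$ at distances up to $5h$. So for $|x_\alpha-x_\beta|\le3h$ and $|\theta_l-x_\alpha|\le2h$, Jensen's inequality also gives
\[
h^d(\bar u_\alpha-\bar u_\beta)^2\le\frac C{N^2}\sum_{\theta_i\in B_\alpha,\,\theta_j\in B_\beta}K^0_{ij}(u_i-u_j)^2,\qquad
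(u_l-\bar u_\alpha)^2\le\frac CN\sum_jK^0_{lj}(u_l-u_j)^2 .
\]
On $B_\beta$ we have $\nabla Tu=\sum_\alpha(\bar u_\alpha-\bar u_\beta)\nabla\pi_\alpha$. Summing the two inequalities proves the second bound.

For the third, note that $\bar u_\alpha^2\le Ch^{-2d/q}\|Tu\|_{L^q}^2$. Apply the Sobolev inequality with $q=\infty$ if $d=1$, and with $q=2d/(d-2)$ if $d\ge3$. If $d=2$, use $\|Tu\|^2_{L^q}\le Cq\|Tu\|^2_{H^1}$ with $q=\log(1/h)$.
\end{proof}

The pointwise sampling error of the graph Laplacian has order $\sqrt{s/\eps}$. In the dual energy norm it is smaller by a factor $h$, which allows us to reach the connectivity scale.

\begin{lemma}\label{lem:dual}
Assume \eqref{eq:conn}, and let $g$ be smooth and supported in $\Omega_6$. Uniformly over all $u$ supported on the samples in $\Omega_6$,
\[
\big|\En^0(g,u)+\langle\A g,u\rangle_0\big|\le O_P(\sqrt\omega)\,[u].
\]
\end{lemma}

\begin{proof}
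The expression inside the absolute value is $\mathcal R(u)=N^{-1}\sum_ir_iu_i$, where
\[
r_i=\frac1N\sum_jF(\theta_i,\theta_j),\qquad F(x,y)=K^0(x,y)\Big(\frac{g(x)-g(y)}\eps+\A g(x)\Big).
\]
By \eqref{eq:laplace}, $\int F(x,y)\mu(\d y)=O(\eps)$. Since $|F|\le\Gamma/h$, \eqref{eq:row} gives $\E|r|_N^2\le C(\eps^2+s/\eps)$. By Lemma \ref{lem:interp}, $|\mathcal R(u-Tu)|\le O_P(\sqrt\omega)[u]$.

It remains to bound $\mathcal R$ on $\mathcal X$. For $f\in\mathcal X$, the diagonal terms of $\mathcal R(f)$ are $O(s)\|f\|_{L^2}$ by \eqref{eq:X}. The other terms add up to $\mathcal S(F_f)$, where
\[
F_f(x,y)=K^0(x,y)\Big(\frac{(g(x)-g(y))(f(x)-f(y))}{2\eps}+\A g(x)f(x)\Big).
\]
By symmetry, $\iint F_f\,\d\mu\,\d\mu=\iint f(x)F(x,y)\,\d\mu\,\d\mu=O(\eps)\|f\|_{L^2}$. The centered sum is a linear functional of $f$. Its squared norm on $(\mathcal X,\|\cdot\|_{H^1})$ is the sum of its squares over an orthonormal basis, which has at most $Ch^{-d}$ elements. By \eqref{eq:UH1}, this sum has expectation at most $Ch^{-d}/N\le Cs$. Now take $f=Tu$.
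\end{proof}

The next lemma says that a function which differs at the ends of a double normal must pay energy of order $\tau$, either in the short circuit or in the correction that avoids it.

\begin{lemma}\label{lem:short}
On $\mathcal G$, uniformly over $(a,b)\in\Sigma$ and $f\in\R^N$,
\begin{equation}\label{eq:wire}
\frac1{\eps N^2}\sum_{\theta_i\in B(a),\,\theta_j\in B(b)}K^1_{ij}(f_i-f_j)^2\ge ch^{d-2}\big(\bar f(a)-\bar f(b)\big)^2 .
\end{equation}
If $g$ is smooth and $v$ is supported on the samples in $\Omega_6$, then, with $c,C$ independent of $g$,
\begin{equation}\label{eq:short}
[v]^2+\En^1(g+v)\ge c\tau\,(g(a)-g(b))^2-C\eps\|\nabla g\|_\infty^2 .
\end{equation}
\end{lemma}

\begin{proof}
The function $D$ is smooth, nonnegative and zero at $(a,b)$. Hence $D\le C\eps$ and $K^1\ge ch^{-d}$ on $B(a)\times B(b)$. Jensen's inequality gives \eqref{eq:wire}. For $f=g+v$,
\[
|g(a)-g(b)|\le|\bar f(a)-\bar f(b)|+|\bar v(a)|+|\bar v(b)|+4h\|\nabla g\|_\infty .
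\]
Square this, multiply by $\tau$, and use \eqref{eq:wire}, Lemma \ref{lem:interp} and $\tau\le\min(1,h^{d-2})$.
\end{proof}

\section{Lower Bounds for Arbitrary Embeddings}\label{sec:every}

Let $\Phi=(\varphi_1,\dots,\varphi_\ell)$ consist of smooth functions in $L^2(\mu)$ with $\A\varphi_k=-\lambda_k\varphi_k$. Call $\Phi$ \emph{separating} if $\Phi(a)\ne\Phi(b)$ for all $(a,b)\in\Sigma$. On a closed manifold the first $\ell$ eigenfunctions are separating for large $\ell$, because eigenfunctions separate points and $\Sigma$ is compact. For the Ornstein--Uhlenbeck process, $\Phi(x)=x$ is separating.

Choose any $\ell$ eigenvectors $\psi_k$ of $\mathbf P$, with any normalization, and let $\hat\lambda(\psi_k)$ be their rates. To allow for multiplicities, also choose an orthogonal matrix $\mathbf O$ that commutes with $\operatorname{diag}(\lambda_1,\dots,\lambda_\ell)$. The error of this choice is
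\[
\delta=\sum_{k=1}^\ell\Big(|\hat\lambda(\psi_k)-\lambda_k|+\|\psi_k-(\mathbf O\Phi)_k\|\Big).
\]

\begin{theorem}\label{thm:every}
Let Assumptions \ref{ass:dyn} and \ref{ass:obs} and condition \eqref{eq:conn} hold. Suppose that $\Phi$ is separating and that $\Sigma\ne\emptyset$, which is automatic if $\M$ is closed. Then the infimum over all choices satisfies
\[
\inf\delta\ge c\tau-O_P(\omega).
\]
In particular, if $d\le3$ and $s=o(\tau)$, then $\inf\delta\ge c\tau/2$ with high probability.
\end{theorem}

\begin{theorem}\label{thm:cubic}
Consider Example \ref{ex:cubic} in any dimension $d\ge1$, and assume \eqref{eq:conn}. There is $c>0$ such that, with high probability,
\[
\sum_{k=1}^d\|\psi_k-(\mathbf Ox)_k\|\ge c
\]
for all eigenvectors $\psi_1,\dots,\psi_d$ of $\mathbf P$ and all orthogonal matrices $\mathbf O$.
\end{theorem}

\begin{remark}
The bound of \citet[Theorem 4.3]{BCS} controls the rescaled graph Laplacian when $N\eps^{d/2+1}\to\infty$, that is, when $s=o(\eps)$. Such bandwidths satisfy \eqref{eq:conn}, and they satisfy $s=o(\tau)$ when $d\le3$. Both theorems allow $N$ to be arbitrarily large relative to $1/\eps$.
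\end{remark}

Both results follow from the fact that accurate eigenpairs leave little energy for the short circuits.

\begin{proposition}\label{prop:energy}
Assume \eqref{eq:conn} and let $\Phi$ be separating. Fix a smooth $\chi:\M\to[0,1]$, supported in $\Omega_6$ and equal to $1$ on $\Omega_0$. Put $g_k=\chi(\mathbf O\Phi)_k$ and $v_k=\chi\psi_k-g_k$. With high probability, uniformly over all choices with $\delta\le1$,
\[
\sum_{k=1}^\ell\big([v_k]^2+\En^1(g_k+v_k)\big)\le C\delta+O_P(\omega).
\]
\end{proposition}

\begin{proof}
The sampling errors below are linear or quadratic in $\mathbf O\Phi$, so they are uniform in $\mathbf O$. We therefore write $\mathbf O=I$. We work on $\mathcal G$, drop the index $k$ where possible, and set $u=\psi-\varphi$.

\emph{Step 1: localization.} Testing \eqref{eq:eig} against $\chi^2\psi$ gives
\begin{equation}\label{eq:IMS}
\En(\chi\psi)=\nu\|\chi\psi\|^2+\frac1{2\eps N^2}\sum_{i,j}K_{ij}(\chi_i-\chi_j)^2\psi_i\psi_j .
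\end{equation}
By \eqref{eq:deg}, the near part of the last sum is a quadratic form in $\psi\mathbf 1_{\Omega_7}$ that is bounded for $|\cdot|_N$. Also $|u\mathbf 1_{\Omega_7}|_N\le C\|u\|$. Replacing $\psi$ by $\varphi$ in this part therefore costs $O(\|u\|)$, after which Lemma \ref{lem:smooth} applies.

A far pair with $\chi_i\ne\chi_j$ has an end in $\Omega_6$ and does not lie in $\Omega_0^2$. By \eqref{eq:tail} and Cauchy--Schwarz, these pairs contribute at most
\[
C\eps^{-1}e^{-c/\eps}\,|\psi\mathbf 1_{\Omega_6}|_N\,\big(\|u\|+|\varphi|_N\big)=O_P(\eps).
\]
Thus
\begin{equation}\label{eq:local}
\En(\chi\psi)=\nu\|\chi\psi\|^2+\int|\nabla\chi|^2\varphi^2\rho+O(\|u\|)+O_P(\omega).
\end{equation}
This step needs no bound on $\nu$, and it applies equally if $\chi=0$ on $\Omega_0$.

\emph{Step 2: far pairs carry little mass.} Let $m=N^{-2}\sum_{\theta_i,\theta_j\in\Omega_0}K^1_{ij}$. By separation and compactness, $D(x,y)+|\Phi(x)-\Phi(y)|^2\ge c$ for far pairs in $\Omega_0^2$. Hence
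\[
m\le\frac C{N^2}\sum_{\theta_i,\theta_j\in\Omega_0}K_{ij}|\Phi(\theta_i)-\Phi(\theta_j)|^2+e^{-c/\eps}
\le C\eps\sum_k\En(\chi\psi_k)+C\delta^2+e^{-c/\eps}.
\]
By \eqref{eq:tail}, $\langle g,g\rangle_1\le C(m+\eps)$. Since $\nu\le\lambda+1$, equation \eqref{eq:local} gives $\En(\chi\psi)\le C(1+m)$ with high probability. We substitute this and absorb the term $C\eps m$, obtaining $m\le C(\eps+\delta^2)$.

\emph{Step 3: the energy balance.} Step 2 and Lemma \ref{lem:smooth} give $\|\chi\psi\|^2=\int g^2\rho+O(\delta)+O_P(\omega)$. Also $\nu=\lambda+O(\delta+\eps)$. Integration by parts shows that
\[
\lambda\int g^2\rho+\int|\nabla\chi|^2\varphi^2\rho=\int|\nabla g|^2\rho .
\]
So \eqref{eq:local} becomes $\En(g+v)=\En^0(g)+O(\delta)+O_P(\omega)$, which means that
\[
\En^0(v)+\En^1(g+v)=-2\En^0(g,v)+O(\delta)+O_P(\omega).
\]
We have $|v|_N\le C\delta$, and Lemma \ref{lem:dual} gives $|\En^0(g,v)|\le C\delta+O_P(\sqrt\omega)[v]$. Young's inequality completes the proof.
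\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:every}]
We may assume that $\delta\le1$. Fix $(a,b)\in\Sigma$ and sum \eqref{eq:short} over $k$. By Proposition \ref{prop:energy},
\[
c\tau|\Phi(a)-\Phi(b)|^2\le C\delta+O_P(\omega).
\]
If $d\le3$ and $s=o(\tau)$, then $\omega=o(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cubic}]
Let $\delta_0$ be the sum in the statement, and suppose that it is below a small constant. We first show that the eigenvalues are then accurate too.

Let $\psi=\psi_k$ and $\varphi=(\mathbf Ox)_k$. Take a cutoff $\chi'$ supported in $\Omega_6\setminus\Omega_0$ and equal to $1$ on $\Omega_5\setminus\Omega_1$. By \eqref{eq:tail} and \eqref{eq:deg}, $\|\chi'\psi\|\le C$. So \eqref{eq:local} gives $[\chi'\psi]^2\le C(1+\nu)$ with high probability. Let $f$ be $\varphi$ times a fixed radial bump supported in $\Omega_4\setminus\Omega_2$, scaled so that $\int f\varphi\rho=1$. Then
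\[
\langle\psi,f\rangle=1+O(\delta_0)+o_P(1).
\]
As in Step 1 above, $\En^1(f,\psi)=o_P(1)$. Since $r_0<1$, we have $\En^0(f,\psi)=\En^0(f,\chi'\psi)$. Lemmas \ref{lem:dual} and \ref{lem:smooth} yield
\[
\En(f,\psi)=-\langle\A f,\psi\rangle_0+o_P(1)(1+\nu)=2+O(\delta_0)+o_P(1)(1+\nu).
\]
By \eqref{eq:eig}, $\nu=2+O(\delta_0)+o_P(1)$. Hence $\delta\le C\delta_0+o_P(1)$, and Proposition \ref{prop:energy} applies with $\Phi(x)=x$.

Choose at least $ch^{1-d}$ points $a$ on the sphere of Example \ref{ex:cubic}, at mutual distances at least $10h$. For each of them, $\sum_k(\bar g_k(a)-\bar g_k(-a))^2\ge c$. The sets $B(a)\times B(-a)$ are disjoint. Summing over $a$ and using \eqref{eq:wire}, we obtain
\[
ch^{1-d}\le Ch^{2-d}\sum_k\En^1(g_k+v_k)+C\sum_k\sum_a\big(\bar v_k(a)^2+\bar v_k(-a)^2\big).
\]
The last inner sum is at most $Ch^{-d}$ times the integral of $(Tv_k)^2$ over the $2h$-neighborhood of the sphere. By the trace inequality on concentric spheres, this integral is at most $Ch\|Tv_k\|^2_{H^1}\le Ch[v_k]^2$. Therefore
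\[
c\le\sum_k\big([v_k]^2+\En^1(g_k+v_k)\big)\le C\delta_0+o_P(1).\qedhere
\]
\end{proof}

\section{Sharp Rates for Generic Embeddings}\label{sec:generic}

We now add Assumption \ref{ass:gen} and study the eigenvalues alone. The set $\Sigma$ is finite, and $D$ grows quadratically away from it, so
\begin{equation}\label{eq:farbound}
K^1(x,y)\le Ch^{-d}\sum_{(a,b)\in\Sigma}\exp\Big(-c\,\frac{|x-a|^2+|y-b|^2}\eps\Big).
\end{equation}
Define a quadratic form by minimizing over vectors $(t_a)$ indexed by the feet:
\begin{equation}\label{eq:Q}
Q(g)=\min\Big\{\sum_a\rho(a)t_a^2:\ g(a)+t_a=g(b)+t_b\text{ for all }(a,b)\in\Sigma\Big\}.
\end{equation}
Then $Q(g)\asymp\sum_\Sigma(g(a)-g(b))^2$, because both are nonnegative forms in finitely many values of $g$ and have the same null space. If no two chords share a foot, then
\[
Q(g)=\sum_{\text{chords }\{a,b\}}\frac{\rho(a)\rho(b)}{\rho(a)+\rho(b)}\,(g(a)-g(b))^2 .
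\]

Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\A$. Choose $L^2(\rho)$-orthonormal eigenfunctions $\varphi_k$ that diagonalize $Q$ on each eigenspace, in nondecreasing order, and put $\beta_k=Q(\varphi_k)$. Since eigenfunctions separate points, $\beta_k>0$ for some $k$. Let $\nu_0\le\nu_1\le\cdots$ be the eigenvalues in \eqref{eq:eig}, with rates $\hat\lambda_k$.

\begin{theorem}\label{thm:bias}
Let Assumptions \ref{ass:dyn}--\ref{ass:gen} and condition \eqref{eq:conn} hold, and fix $k$.
\begin{enumerate}
\item[(i)] In every dimension, $\hat\lambda_k\ge\lambda_k+c\beta_k\tau-O_P(\omega)$. If $d\ge2$, then also $\hat\lambda_k\le\lambda_k+O_P(\tau+\omega)$.
\item[(ii)] If $d=2$ and $N\eps/\log(1/\eps)\to\infty$, then
\[
\hat\lambda_k=\lambda_k+\frac{4\pi\beta_k+o_P(1)}{\log(1/\eps)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rates}
Let Assumptions \ref{ass:dyn}--\ref{ass:gen} hold with $d\in\{2,3\}$. Put $r_N=1/\log N$ if $d=2$, and $r_N=N^{-1/4}$ if $d=3$. For every $\eta>0$ there are $\ell$ and $c>0$ such that every deterministic sequence $\eps_N\to0$ satisfies
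\[
\liminf_{N\to\infty}\mathbb P\Big(\max_{k\le\ell}|\hat\lambda_k-\lambda_k|\ge c\,r_N\Big)\ge1-\eta .
\]
Conversely, $\eps_N=N^{-1/2}$ gives $\hat\lambda_k-\lambda_k=O_P(r_N)$ for every $k$.
\end{theorem}

\begin{remark}
For $d=1$, Theorem \ref{thm:bias}(i) shows that each eigenvalue with $\beta_k>0$ is estimated inconsistently. For $d\ge4$ it bounds the error by $O_P(\eps+s)$. In Example \ref{ex:ellipsoid}, the first eigenfunctions are $\varphi_k=(3/(4\pi\rho))^{1/2}x_k$ for $k=1,2,3$. Thus $\beta_k=3/(2\pi)$, which gives the constant $6$ in the introduction.
\end{remark}

For the proofs, let $V=\operatorname{span}(\varphi_0,\dots,\varphi_L)$, where $L\ge k$ and $\lambda_L<\lambda_{L+1}$. Let $\sigma_k(x)$ be the $k$th eigenvalue of the form $\int|\nabla g|^2\rho+xQ(g)$ on $V\subset L^2(\rho)$. It is nondecreasing in $x$, and finite-dimensional perturbation theory gives
\begin{equation}\label{eq:sigma}
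\sigma_k(x)=\lambda_k+\beta_kx+O(x^2)\qquad(x\downarrow0).
\end{equation}

\subsection{Bounding the Eigenvalues from Above}

The next bound needs no condition on $s$. Its denominator comes from the diagonal entries of $\mathbf W$, which slow the random walk when the graph is sparse.

\begin{proposition}\label{prop:upper}
Let $d\ge2$, $\bar s=\min(s,1)$ and $c_1=1/\max p$. There is $C_1$, independent of $k$ and equal to $4\pi$ when $d=2$, such that for every bandwidth sequence
\[
\hat\lambda_k\le\frac{\lambda_k}{1+c_1s}+C_1\beta_k\tau+O_P(\eps)+o_P(\bar s+\tau).
\]
\end{proposition}

\begin{proof}
We construct a linear map $g\mapsto f$ on $V$ such that, uniformly over $\int g^2\rho=1$,
\begin{equation}\label{eq:trial}
\En(f)\le\int|\nabla g|^2\rho+C_1\tau Q(g)+\mathrm{err},\qquad\|f\|^2\ge1+c_1s-\mathrm{err},
\end{equation}
where $\mathrm{err}=O_P(\eps)+o_P(s+\tau)$. The min-max principle and \eqref{eq:sigma} then give the claim, since $(s+\tau)/(1+c_1s)\le C(\bar s+\tau)$. The fluctuations are quadratic forms on the finite-dimensional space $V$, so it suffices to bound them for each fixed $g$.

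\emph{The case $d\ge3$.} Take $f=g$. Lemma \ref{lem:smooth} handles $\En^0(g)$ and $\|g\|^2\ge\langle g,g\rangle_0$. We have $\En^1(g)=\mathcal S(F)$ with $F=K^1(g(x)-g(y))^2/2\eps$. By \eqref{eq:farbound},
\[
\iint F\,\d\mu\,\d\mu\le C_1\tau Q(g)+O(h^d),\qquad\|F_1\|^2_{L^2}\le Ch^{d-4},\qquad\|F\|^2_{L^2}\le Ch^{-4}.
\]
By \eqref{eq:U}, the fluctuation is $O_P(\tau\sqrt s+\tau s)=o_P(s+\tau)$.

\emph{The case $d=2$.} Let $(t_a)$ be the minimizer in \eqref{eq:Q}, which is linear in $g$. Take $f=g+\zeta$, where
\[
\zeta(x)=\sum_at_a\min\Big(1,\frac{\log_+(\tau/|x-a|)}{\log(\tau/h)}\Big).
\]
For small $\eps$ we have $f(a)=f(b)$ on $\Sigma$. The function $\zeta$ is bounded, and its support has area $O(\tau^2)$. Since $\log(\tau/h)\sim1/(2\tau)$,
\[
\int|\nabla\zeta|^2\rho=4\pi\tau Q(g)+o(\tau),\qquad\int|\nabla\zeta|\le C\tau^2,\qquad\|\nabla\zeta\|_\infty+\|\nabla g\|_\infty\le C\tau/h .
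\]
By \eqref{eq:farbound} and the Lipschitz bound, $\En^1(f)$ has expectation $O(\tau^2)$. By the support bound, $|\langle f,f\rangle_0-\langle g,g\rangle_0|$ has expectation $O(\tau^2(1+s))$. It remains to estimate $\En^0(f)-\En^0(g)=\mathcal S(F)$, where
\[
F(x,y)=\frac{K^0(x,y)}{2\eps}\Big((\zeta(x)-\zeta(y))^2+2(\zeta(x)-\zeta(y))(g(x)-g(y))\Big).
\]
The cross term has integral $O(\tau^2)$ by \eqref{eq:grad}. In the square term, pairs with $|x-y|>\tau$ are negligible, and the other contributing pairs lie within $2\tau$ of a foot $a$. Let $G_t$ be the planar heat kernel. In normal coordinates at $a$, the measure $K^0\,\d\mu\,\d\mu$ is at most $(1+o(1))\rho(a)G_{t}(x-y)\,\d x\,\d y$ on these pairs, for some $t\sim\eps$. Plancherel's identity gives
\[
\frac1{2t}\iint G_t(x-y)(w(x)-w(y))^2\le\int|\nabla w|^2 .
\]
Applying this to each summand of $\zeta$, we get $\iint F\,\d\mu\,\d\mu\le4\pi\tau Q(g)+o(\tau)$.

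Finally, $|F|\le(\tau/h)\,\Gamma\,|\zeta(x)-\zeta(y)|/h$. By \eqref{eq:UH1}, the mean square fluctuation is at most $C\tau^3(s+s^2)$, so the fluctuation is $o_P(s+\tau)$. This proves \eqref{eq:trial}.
\end{proof}

\subsection{Bounding the Eigenvalues from Below}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:conn}, and fix $k$, $\eta\in(0,1)$ and $B\ge1$. If $L$ is large enough, the following holds with high probability. Every $f\in\R^N$ has a unique decomposition $f=g+u$ with $g\in V$ and $\langle u,V\rangle=0$. For all $t\in[0,\lambda_k+1]$,
\begin{equation}\label{eq:lower}
\En(f)-t\|f\|^2\ge\int(|\nabla g|^2-tg^2)\rho+\Big\{(1-\eta)\En^0(u)+B|u|_N^2+\En^1(f)\Big\}-O_P(\omega)\int g^2\rho,
\end{equation}
uniformly in $f$ and $t$.
\end{proposition}

\begin{proof}
On $\mathcal G$, bounds \eqref{eq:deg} and \eqref{eq:farbound} show that $\|\cdot\|\asymp|\cdot|_N$ and $\langle1,1\rangle_1\le Ch^d$. By Lemma \ref{lem:smooth}, uniformly over $g\in V$ with $\int g^2\rho=1$,
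\begin{equation}\label{eq:onV}
\En^0(g)=\int|\nabla g|^2\rho+O_P(\omega),\qquad\|g\|^2=1+O_P(\omega).
\end{equation}
In particular, the decomposition is unique with high probability.

Next we show that $|u|_N^2$ is small compared with $\En^0(u)$. Let $g'$ be the $L^2(\rho)$-projection of $Tu$ onto $V$. Orthogonality gives $\|u\|\le\|u-g'\|$. The function $g'$ is uniformly within $C_Lh|u|_N$ of $\sum g'(x_\alpha)\pi_\alpha\in\mathcal X$. By \eqref{eq:X} and Lemma \ref{lem:interp},
\[
|u|_N^2\le C|u-Tu|_N^2+C\|Tu-g'\|_{L^2}^2+C_L\eps|u|_N^2
\le C\big(\eps+\lambda_{L+1}^{-1}\big)\En^0(u)+C_L\eps|u|_N^2,
\]
where $C$ does not depend on $L$. For large $L$, and then small $\eps$, it follows that
\begin{equation}\label{eq:high}
(\lambda_k+1)\|u\|^2+B|u|_N^2\le\tfrac\eta2\En^0(u).
\end{equation}

Since $\A g\in V$, we have $\langle\A g,u\rangle_0=-\langle\A g,u\rangle_1$, whose absolute value is at most $Ch^{d/2}\|\A g\|_\infty\|u\|$. Lemma \ref{lem:dual}, \eqref{eq:high} and Young's inequality give
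\[
2|\En^0(g,u)|\le\tfrac\eta2\En^0(u)+O_P(\omega)\int g^2\rho .
\]
Now expand $\En^0(g+u)$ and $\|f\|^2=\|g\|^2+\|u\|^2$, and use \eqref{eq:onV} and \eqref{eq:high}.
\end{proof}

For the constant in dimension two we need a sharp form of Lemma \ref{lem:short}. Its proof is in Appendix \ref{app:plane}.

\begin{lemma}\label{lem:plane}
Let $d=2$ and $s=o(\tau)$. For every $\eta\in(0,1)$ there is $B\ge1$ such that, for every fixed $L$ and with high probability,
\[
(1-\eta)\En^0(u)+B|u|_N^2+\En^1(g+u)\ge(1-C\eta)\,4\pi\tau\,Q(g)-O(\eps)\int g^2\rho
\]
for all $u\in\R^N$ and $g\in V$. Here $C$ does not depend on $\eta$ or $L$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:bias}]
The upper bounds follow from Proposition \ref{prop:upper}. In part (ii) we use that $s=o(\tau)$, so that $\omega=o(\tau)$.

Suppose that the expression in braces in \eqref{eq:lower} is at least $xQ(g)-O(\eps)\int g^2\rho$, where $\sigma_k(x)\le\lambda_k+1$. Require $g$ to be orthogonal to the eigenvectors belonging to $\sigma_0(x),\dots,\sigma_{k-1}(x)$. This defines a subspace of $\R^N$ of codimension $k$. On it, \eqref{eq:lower} gives $\En(f)\ge(\sigma_k(x)-O_P(\omega))\|f\|^2$. By the max-min principle,
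\[
\hat\lambda_k\ge\nu_k\ge\sigma_k(x)-O_P(\omega).
\]
For (i), take $\eta=1/2$ and $B=1$. Inequality \eqref{eq:short} allows $x=c\tau$. After decreasing $c$, \eqref{eq:sigma} and monotonicity give $\lambda_k+c\beta_k\tau/2\le\sigma_k(c\tau)\le\lambda_k+1$. For (ii), Lemma \ref{lem:plane} allows $x=(1-C\eta)4\pi\tau$. Apply \eqref{eq:sigma} and let $\eta\downarrow0$.
\end{proof}

\subsection{Optimizing the Bandwidth}

Short circuits raise the eigenvalues and sparsity lowers them, so the two effects might cancel for a particular $k$. They cannot cancel for all $k$, because the second effect is proportional to $\lambda_k$ while $\beta_k$ has a bounded subsequence.

\begin{proof}[Proof of Theorem \ref{thm:rates}]
For $\eps=N^{-1/2}$, condition \eqref{eq:conn} holds and $\tau+\omega=O(r_N)$. So the converse statement follows from Theorem \ref{thm:bias}(i).

For the lower bound, we divide the values of $N$ into two subsequences according to whether $s\le c_0\tau$. The constant $c_0\le\min(c_*,1)$ is chosen in the first case.

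\emph{The case $s\le c_0\tau$.} Condition \eqref{eq:conn} holds for large $N$, and $\omega\le c_0\tau+o(\tau)$. Fix $k_0$ with $\beta_{k_0}>0$. By Theorem \ref{thm:bias}(i), we can choose $c_0$, depending only on $\eta$ and the model, so that $\hat\lambda_{k_0}-\lambda_{k_0}\ge c\tau$ with probability at least $1-\eta-o(1)$. If $d=2$, then $s\le1$ forces $\eps\ge c/N$, so $\tau\ge c/\log N$. If $d=3$, then $\tau^4\ge s\tau^3=c/N$. In both cases $\tau\ge cr_N$.

\emph{The case $s>c_0\tau$.} The short-time asymptotics of the heat kernel give $\sum_ke^{-t\lambda_k}\varphi_k(x)^2\asymp t^{-d/2}$, uniformly for $x\in\M$ and $t\le1$. Integrating shows that $\sum_ke^{-t\lambda_k}\asymp t^{-d/2}$. Taking $t_a=-\varphi_k(a)$ in \eqref{eq:Q} gives $\beta_k\le\sum_a\rho(a)\varphi_k(a)^2$. Therefore
\[
\sum_ke^{-t\lambda_k}\beta_k\le C\sum_ke^{-t\lambda_k}\qquad(t\le1).
\]
Letting $t\downarrow0$ shows that $\liminf_k\beta_k<\infty$.

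Put $c_2=c_1/(1+c_1)$. Since $\lambda_k\to\infty$, there is $k_1\ge1$ with $C_1\beta_{k_1}\le c_0c_2\lambda_{k_1}/2$. We have $\tau\le\bar s/c_0$ and $\eps=o(\tau)$, so Proposition \ref{prop:upper} yields
\[
\lambda_{k_1}-\hat\lambda_{k_1}\ge c_2\lambda_{k_1}\bar s-C_1\beta_{k_1}\tau-o_P(\bar s)\ge\big(\tfrac12c_2\lambda_{k_1}-o_P(1)\big)\bar s .
\]
It remains to check that $\bar s\ge cr_N$, and we may assume $s\le1$. If $d=2$, then $s>c_0\tau\ge c/\log N$ as before. If $d=3$, then $s^4\ge c_0^3s\tau^3=c/N$.

The theorem follows with $\ell=\max(k_0,k_1)$.
\end{proof}

\begin{remark}\label{rem:fix}
Let $\M$ be closed and let $H$ be any smooth embedding. Following the advice of \citet{MSWW}, set $\mathbf W_{ij}=0$ whenever $|z_i-z_j|$ exceeds a small fixed radius. Then $K^1=0$, and the estimates for $K^0$ are unchanged. The trial space $V$ and the proof of Proposition \ref{prop:lower} give $\hat\lambda_k-\lambda_k=O_P(\omega)$ under \eqref{eq:conn}. The same data therefore yield the rate $N^{-1/2}$ for $d=2$ and $N^{-2/5}$ for $d=3$. The slower rates in Theorem \ref{thm:rates} are caused by the double normals.
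\end{remark}

\section{Conclusions}\label{sec:concl}

The pointwise analysis of \citet{BCS} cannot be upgraded, under their assumptions, to spectral consistency of the matrix \eqref{eq:ADM}. A cubic function of an Ornstein--Uhlenbeck process is a counterexample in every dimension. On closed manifolds of dimension at most three, no embedding avoids an error of the order of a capacity, in the bandwidth range of Theorem \ref{thm:every}. For generic closed surfaces, the sample size needed for a given accuracy is exponential in the inverse of that accuracy. A general spectral guarantee for factor models built on ADM must therefore either exclude double normals or localize the kernel in the observation space.

We have not treated estimated or regularized covariances, other normalizations of the kernel, or bandwidths chosen from the data. In dimension one and in Euclidean space, our lower bounds stop at the connectivity scale. It would also be interesting to know whether Theorem \ref{thm:rates} retains its lower bound without the nondegeneracy assumption.

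\appendix

\section{Second Moments of Pair Averages}\label{app:moment}

We prove Lemma \ref{lem:moment}. Let $P_t$ be the semigroup of $\theta$, and let $q_t(x,y)$ be its symmetric continuous density with respect to $\mu$. For $t\ge\Delta t$,
\[
q_t(x,y)-1=\int\big(q_{\Delta t/2}(x,\cdot)-1\big)\,P_{t-\Delta t}\big(q_{\Delta t/2}(y,\cdot)-1\big)\,\d\mu .
\]
We have $\int q_{\Delta t/2}(x,\cdot)^2\,\d\mu=q_{\Delta t}(x,x)$, which is bounded on $\Omega_8$. The Poincar\'e inequality therefore gives $|q_{j\Delta t}(x,y)-1|\le Ce^{-cj}$ for $x,y\in\Omega_8$ and $j\ge1$.

Consider $m\le4$ samples with distinct indices, and let $j_*$ be the smallest gap between these indices. By the Markov property, their joint density with respect to $\mu^{\otimes m}$ is $1+O(e^{-cj_*})$ on $\Omega_8^m$. The sum of $e^{-cj_*}$ over all such $m$-tuples is $O(N^{m-1})$.

Put $I=\iint F\,\d\mu\,\d\mu$. The case $m=2$ gives $\E\,\mathcal S(F)=I+O(\|F\|_{L^1}/N)$, and also the last claim of the lemma. Now expand $\E\,\mathcal S(F)^2$.
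\begin{itemize}
\item Terms with four distinct indices contribute $I^2+O(\|F\|_{L^1}^2/N)$.
\item Terms with three distinct indices contribute $O(\|F_1\|_{L^2}^2/N)$.
\item Terms with two distinct indices contribute $O(\|F\|_{L^2}^2/N^2)$.
\end{itemize}
Since $\|F\|_{L^1}\le\|F_1\|_{L^2}$, this proves \eqref{eq:U}.

For \eqref{eq:row}, fix $i$, and put $Y=N^{-1}\sum_{j\ne i}F(\theta_i,\theta_j)$ and $\bar F(x)=\int F(x,y)\mu(\d y)$. With one index fixed, the sum of $e^{-cj_*}$ over $m$-tuples is $O(N^{m-2})$. The same expansion shows that both $\E Y^2$ and $\E[Y\bar F(\theta_i)]$ equal $\int\bar F^2\,\d\mu+O(\|F\|_{L^2}^2/N)$. Expanding $\E(Y-\bar F(\theta_i))^2$ finishes the proof. \qed

\section{The Constant in Dimension Two}\label{app:plane}

We prove Lemma \ref{lem:plane}, and we may assume that $\eta$ is small. Around each foot $a$, choose a disc in normal coordinates, with radius depending on $\eta$. Take the discs disjoint and of diameter less than $r_0$. Take them so small that, in these coordinates, $D(x,y)\le(1+\eta)|x-y|^2$ and $\mu$ has density at least $(1-\eta)p(a)$. In this appendix, distances are Euclidean distances in the coordinates.

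Tile the plane by squares of side $\eta h$, one of them centered at $a$. Let $\mathcal U$ be the union of the squares contained in the disc. Since $s\log(1/\eps)\to0$, inequality \eqref{eq:paulin} shows that with high probability each of these squares contains at least $(1-2\eta)Np(a)(\eta h)^2$ samples. Let $u^\sharp$ be the function on $\mathcal U$ that equals the sample mean of $u$ on each square. Then $\int_{\mathcal U}(u^\sharp)^2\le C|u|_N^2$.

\emph{Comparison with a convolution energy.} Put $t=\eps/(1+\eta)^2$. If $\theta_i$ lies in the same square as $x$, and $\theta_j$ in the same square as $y$, then
\[
|\theta_i-\theta_j|^2\le(1+\eta)|x-y|^2+16\eta\eps,\qquad\text{so}\qquad K_{ij}\ge(1-C\eta)G_t(x-y).
\]
Let $\En_a(u)$ be the part of $\En^0(u)$ that comes from pairs in the disc. Jensen's inequality on each pair of squares gives
\[
\En_a(u)\ge(1-C\eta)\frac{\rho(a)}{2t}\iint_{\mathcal U\times\mathcal U}G_t(x-y)\big(u^\sharp(x)-u^\sharp(y)\big)^2 .
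\]
Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near $a$ and supported in the disc of half the radius. Extend $w=\chi u^\sharp$ by zero. For $x,y\in\mathcal U$,
\[
(w(x)-w(y))^2\le(1+\eta)\big(u^\sharp(x)-u^\sharp(y)\big)^2+C_\eta|x-y|^2u^\sharp(x)^2 .
\]
If $x\in\mathcal U$ and $y\notin\mathcal U$, the last term alone is an upper bound. Put $m(\xi)=(1-e^{-t|\xi|^2})/t$. Plancherel's identity gives
\begin{equation}\label{eq:fourier}
(1-C\eta)\,\rho(a)\int(1+m(\xi))|\hat w(\xi)|^2\frac{\d\xi}{(2\pi)^2}\le\En_a(u)+C_\eta|u|_N^2 .
\end{equation}

\emph{The value at the foot.} Let $\iota$ be the uniform probability density on the central square, so that $u^\sharp(a)=\int w\iota$. We have $|\hat\iota|\le1$ and $\eps\int|\hat\iota|^2\le C_\eta$. Also $1/m(\xi)\le|\xi|^{-2}+\eps$, because $1-e^{-z}\ge z/(1+z)$. Splitting the integral at $|\xi|=1$ and $|\xi|=1/h$ yields
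\[
\int\frac{|\hat\iota(\xi)|^2}{1+m(\xi)}\frac{\d\xi}{(2\pi)^2}\le\frac{\log(1/h)}{2\pi}+C_\eta=\frac1{4\pi\tau}+C_\eta .
\]
Apply Cauchy--Schwarz, use \eqref{eq:fourier}, and sum over the feet. For a suitable $B=B(\eta)$ and small $\eps$,
\begin{equation}\label{eq:feet}
(1-C\eta)\,4\pi\tau\sum_a\rho(a)u^\sharp(a)^2\le(1-\eta)\En^0(u)+B|u|_N^2 .
\end{equation}

\emph{The constraints.} Let $y$ be the function on the feet given by $y(a)=g(a)+u^\sharp(a)$. The proof of \eqref{eq:wire}, applied to the central squares, gives
\[
\En^1(g+u)\ge c_\eta Q(y)-O(\eps)\int g^2\rho .
\]
The function $\sqrt Q$ is a seminorm, and $Q(u^\sharp)\le\sum_a\rho(a)u^\sharp(a)^2$. Hence
\[
Q(g)\le(1+\eta)\sum_a\rho(a)u^\sharp(a)^2+(1+1/\eta)\,Q(y).
\]
Multiply this by $(1-C\eta)4\pi\tau/(1+\eta)$. The first term on the right is then controlled by \eqref{eq:feet}. Since $\tau\to0$, the second is eventually at most $c_\eta Q(y)$. This proves the lemma. \qed

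\end{document}
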